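# Convergence analysis of the extended Auxiliary Problem Principle with barrier kernels on general convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregman-function-based methods such as the *Extended Proximal Auxiliary Problem Principle* (EPAPP) reduce a variational inequality to unconstrained problems, but their convergence theory restricts the shape of the feasible set. For every closed convex set $K\subset\mathbb R^n$ with nonempty interior we construct an explicit zone-coercive kernel that needs no such restriction. It depends only on $K$ and is infinite on the boundary.

We consider solvable problems whose operator is the sum of a continuous monotone $\mathcal F$ and a maximal monotone $\mathcal Q$ whose domain meets $\operatorname{int}K$. If the explicitly evaluated part is co-coercive and the usual parameter and error conditions hold, the weighted means of the iterates converge to a solution. The whole sequence converges, also for a constant regularization parameter, in three cases:

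- $\mathcal Q$ is a subdifferential and $\mathcal F$ is paramonotone;
- $\mathcal F+\mathcal Q$ is paramonotone and $K\subset\operatorname{int}\operatorname{dom}\mathcal Q$;
- $\mathcal F+\mathcal Q$ extends to an operator with closed semialgebraic graph, or to a real analytic map near $K$. Here paramonotonicity is not needed.

For the remaining monotone operators the whole sequence converges if the kernel is adapted to the operator or, in the purely proximal method, if the parameter is safeguarded. When no solution is interior, the limit is the solution of least norm.

**Key words:** variational inequalities, auxiliary problem principle, Bregman distances, non-polyhedral sets, non-paramonotone operators

**AMS Subject Classifications:** 47H05, 47J20, 65J20, 65K10, 90C25

## 1 Introduction

A proximal method with a zone-coercive Bregman function has an *interior point effect*: the constraints disappear from its auxiliary problems [7, 8, 11, 23]. Kaplan and Tichatschke [14] combined this idea with Cohen's Auxiliary Problem Principle [10] in the EPAPP-method. The convergence theory of these methods carries two restrictions.

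The first concerns the feasible set. Pauwels [21] proved that a compact set carries a standard Bregman function of Legendre type only if it is a polytope. The *Bregman-like* functions of Kaplan and Tichatschke [13] admit nonlinear constraints, provided that the part of the boundary where such a constraint is active contains no line segment. This excludes cylinders, products of balls, and the second-order and semidefinite cones. For convex minimization over these cones, Auslender and Teboulle [1] obtained convergence of the values and optimality of cluster points. The recent theory of iterate convergence by Chen, Fan and So [9] treats minimization with separable kernels.

The second restriction is paramonotonicity, which typically fails for saddle point problems. It has been avoided for linear constraints [2, 6] and, for an optimistic method, on products of simplices [20]. Langenberg [15], whose paper is our starting point, replaced it in the EPAPP-method by co-coercivity-like hypotheses, but kept the no-segment condition. In [16] he treated further non-paramonotone problems on special nonlinear sets.

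We ask whether *every* closed convex set with nonempty interior carries one fixed kernel for which the iterates converge. For solvable monotone problems satisfying Assumption A below, the answer is affirmative in the mean (Theorem 1). It is affirmative for the whole sequence (Theorem 2) for convex minimization, for paramonotone operators with $K\subset\operatorname{int}\operatorname{dom}\mathcal Q$, and for monotone operators satisfying a Łojasiewicz inequality. The last class contains all affine, polynomial and analytic monotone operators, whatever the set is. For other monotone operators we need a safeguard on the parameter or a kernel adapted to the operator.

The kernel is an increasing function of a convex function $u$ with
$$\nabla u(x)=s(x)\nabla b(x)+s(x)^2x ,$$
where $b$ is a logarithmic barrier and $s(x)\to\infty$ at the boundary. The second term acts as a Tikhonov regularization that is built into the geometry and singles out one boundary solution. This replaces the usual argument that $D_h(x^*,x^k)\to0$.

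Several ingredients are classical: logarithmic barriers [19], selection of the least-norm solution [4], ergodic estimates [5], central paths [12] and the use of co-coercivity [24]. Our Lyapunov function is the Fenchel coupling of [18] with its possibly infinite constant term removed.

Section 2 states the problem and constructs the kernels. Section 3 contains the method and its convergence analysis, and Section 4 discusses scope and limitations.

## 2 Statement of Problem & barrier kernels

Let $K\subset\mathbb R^n$ be closed and convex. We study the problem

$$\text{find } x\in K,\ q\in\mathcal Q(x):\qquad \langle \mathcal F(x)+q,\ z-x\rangle\ge0\quad\forall z\in K, \tag{1}$$

and denote its solution set by $S$. We write $\mathcal T=\mathcal F+\mathcal Q$ and $\operatorname{gph}\mathcal T=\{(z,v):z\in K,\ v\in\mathcal T(z)\}$.

**Assumption A**

(A.1) $S\ne\emptyset$.

(A.2) $\mathcal F:K\to\mathbb R^n$ is continuous and monotone.

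(A.3) $\mathcal Q$ is maximal monotone, and there is a point $w\in\operatorname{dom}\mathcal Q\cap\operatorname{int}K$.

We use three standard facts (see [22]).

- A continuous monotone map on a closed convex set becomes maximal monotone when the normal cone is added.
- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.
- A maximal monotone operator is surjective if it is strongly monotone or has a bounded domain.

In particular $S$ is closed and convex, and for $x\in K$ we have Minty's criterion

$$x\in S\iff\langle v,x-z\rangle\le0\quad\forall (z,v)\in\operatorname{gph}\mathcal T. \tag{2}$$

Throughout, $x^*$ is the element of $S$ of least norm, and $v^*=\mathcal F(x^*)+q^*$ with $q^*\in\mathcal Q(x^*)$ as in (1).

A monotone operator $\mathcal T$ is *paramonotone* if $v\in\mathcal T(x)$, $v'\in\mathcal T(x')$ and $\langle v-v',x-x'\rangle=0$ imply $v'\in\mathcal T(x)$. Subdifferentials and co-coercive operators are examples. For a differentiable convex function $g$ put $D_g(z,x)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle$.

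A Bregman-like function $h$ is, among other things, continuous and strictly convex on $K$. It must also satisfy the following alternative [15, (B.5)]: if $\operatorname{int}K\ni x^k\to z$, then $D_h(z,x^k)\to0$, or $D_h(\bar z,x^k)\to\infty$ for every other $\bar z\in K$. It is *zone-coercive* if $\nabla h(\operatorname{int}K)=\mathbb R^n$. A tangential approach to the boundary, as in [21], shows that we have to leave this class.

**Example 1.** The cylinder $K=\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ |x_3|\le1\}$ carries no zone-coercive Bregman-like function.

Suppose $h$ is one. Let $a^k=(\cos\theta_k,\sin\theta_k,0)$ with $k(1-\cos\theta_k)=1$, and let $\nabla h(x^k)=ka^k$. Then $x^k$ minimizes $h(x)+k(1-\langle a^k,x\rangle)$ on $K$. By continuity, $x^k$ tends to the minimizer $z$ of $h$ on $E=\{(1,0)\}\times[-1,1]$, and the minimal values $m_k$ tend to $h(z)$. For every $\bar z\in E$, the number $D_h(\bar z,x^k)=h(\bar z)+1-m_k$ therefore has a finite positive limit. Both alternatives fail. $\diamond$

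**Definition 1. (Barriers)** A function $b:\operatorname{int}K\to\mathbb R$ is a *barrier* for $K$ if the following holds.

(B.1) $b$ is convex and continuously differentiable, and $b\ge2$.

(B.2) There is $\nu>0$ with $\langle\nabla b(x),z-x\rangle\le\nu$ for all $x\in\operatorname{int}K$, $z\in K$.

(B.3) On each bounded subset of $\operatorname{int}K$ we have $\operatorname{dist}(x,\partial K)\ge\kappa e^{-b(x)}$ for some $\kappa>0$.

If $K$ is given by finitely many convex $C^1$ constraints $g_i\le0$ with a Slater point, one can take $b=2+\log(1-\sum_i1/g_i)$. For the semidefinite cone one can take $b(X)=2+\log(1+1/\det X)$. In general we use a variant of the universal barrier of [19].

From now on $C$ denotes positive constants that may change from line to line.

**Lemma 1.** *Every closed convex set with nonempty interior has a barrier.*

*Proof.* Let $w\in\operatorname{int}K$. The set $P=\{\xi:\langle\xi,z-w\rangle\le1\ \forall z\in K\}$ is compact and convex. Let $d\xi$ be the uniform probability measure on $P$, relative to its affine hull, and put
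$$I(x)=\int_P(1-\langle\xi,x-w\rangle)^{-n-1}d\xi,\qquad b=2+\log(1+I).$$
The function $I$ is smooth on $\operatorname{int}K$. Sums and integrals of log-convex functions are log-convex, which gives (B.1). Since $\langle\xi,z-x\rangle\le1-\langle\xi,x-w\rangle$ for $z\in K$, (B.2) holds with $\nu=n+1$.

For (B.3) let $x$ vary in a bounded set. We may assume $d=\operatorname{dist}(x,\partial K)\le1$. A supporting hyperplane at a nearest boundary point yields $\xi_0\in P$ with $1-\langle\xi_0,x-w\rangle\le Cd$. The set $(1-d)\xi_0+dP\subset P$ has measure at least $d^n$, and $1-\langle\xi,x-w\rangle\le Cd$ on it. Hence $e^{b(x)}\ge I(x)\ge1/(Cd)$. $\square$

Given a barrier $b$, define on $\operatorname{int}K$

$$u(x)=\max_{\sigma\ge0}\Big\{\sigma b(x)+\frac{\sigma^2}2\|x\|^2-\frac{\sigma^3}3\Big\}. \tag{3}$$

The maximizer is the positive root of $\sigma^2=b(x)+\sigma\|x\|^2$. Calling it $s(x)$, we have

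$$s(x)=\tfrac12\Big(\|x\|^2+\sqrt{\|x\|^4+4b(x)}\Big),\qquad u(x)=\tfrac23s(x)^3-\tfrac12s(x)^2\|x\|^2. \tag{4}$$

Taking $\sigma=1$ in (3) shows $u>1$.

**Definition 2. (Barrier kernels)** A nonnegative function $\Phi\in C^1[1,\infty)$ is a *profile* if its derivative $\varphi$ satisfies $\varphi(1)\ge1$ and $\varphi(t)e^{-\sqrt t}$ is nondecreasing. The function $h=\Phi\circ u$ is then a *barrier kernel* for $K$.

Our main examples are
$$\Phi_1(t)=te^{\sqrt t}\qquad\text{and}\qquad\Phi_2(t)=e^{t^2}.$$
The kernel announced in the abstract is $h=\exp(u^2)$. For every profile, $\varphi$ is increasing, and integration of $\varphi(r)\le\varphi(t)e^{\sqrt r-\sqrt t}$ over $[1,t]$ gives

$$\Phi(t)\le a\sqrt t\,\varphi(t),\qquad a:=\Phi(1)+2. \tag{5}$$

For $z\in K$ and $x\in\operatorname{int}K$ put
$$\Gamma(z,x)=\langle\nabla h(x),x-z\rangle-h(x),\qquad \omega(x)=\varphi(u(x))\,s(x)^2 .$$
If $z$ is interior, then $\Gamma(z,x)=D_h(z,x)-h(z)$. Unlike $D_h$, however, $\Gamma$ is also finite for $z\in\partial K$.

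**Lemma 2.** *A barrier kernel $h$ is continuously differentiable, strongly convex and zone-coercive. The sets $K_c=\{u\le c\}$ are compact convex subsets of $\operatorname{int}K$. For $x,y\in\operatorname{int}K$ and $z\in K$, writing $s=s(x)$ and $u=u(x)$, we have*

$$s\ge\max\{1,\|x\|^2,\sqrt{b(x)}\},\qquad s^3/6\le u\le s^3,\qquad\omega(x)\ge1, \tag{6}$$

$$D_u(y,x)\ge sD_b(y,x)+\tfrac12s^2\|y-x\|^2, \tag{7}$$

$$D_h(y,x)=D_\Phi(u(y),u)+\varphi(u)D_u(y,x)\ge\tfrac12\omega(x)\|y-x\|^2, \tag{8}$$

$$\langle\nabla u(x),x-z\rangle\ge s^2\langle x,x-z\rangle-\nu s, \tag{9}$$

$$\Gamma(z,x)\ge\omega(x)\big(\langle x,x-z\rangle-(\nu+a)s^{-1/2}\big), \tag{10}$$

$$\Gamma(y,x)\ge\varphi(u)\big(u-u(y)-a\sqrt u\big). \tag{11}$$

*On each bounded subset of $\operatorname{int}K$,*

$$\operatorname{dist}(x,\partial K)\ge\exp(-Cu^{2/3}),\qquad\|\nabla u(x)\|\le\exp(Cu^{2/3}). \tag{12}$$

*Proof.* The bounds (6) follow from (4). Together with (B.3) they give the compactness of $K_c$ and the first part of (12).

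By (3), $u$ is convex. By (4) it is $C^1$, and $\nabla u(x)=s\nabla b(x)+s^2x$. The function in braces in (3), with $\sigma=s$ frozen, is a minorant of $u$ with the same value and gradient at $x$. This proves (7). The identity in (8) is the chain rule, and the inequality follows from (7).

Since $h\ge u-1$ and $u(x)\ge\|x\|^6/6$, every linear perturbation of $h$ attains its minimum in $\operatorname{int}K$. Thus $h$ is zone-coercive.

Inequality (9) follows from (B.2). We have $\Gamma(z,x)=\varphi(u)\langle\nabla u(x),x-z\rangle-\Phi(u)$. Hence (10) follows from (5), (6) and (9), and (11) follows from (5) and the convexity of $u$.

Finally, (B.2) implies $\|\nabla b(x)\|\le\nu/\operatorname{dist}(x,\partial K)$, which gives the second part of (12). $\square$

The next lemma says that, near the boundary, a definite decrease of the norm costs far more than $\omega$.

**Lemma 3.** *Let $\eta>0$. Then $D_h(y,x)/\omega(x)\to\infty$ as $s(x)\to\infty$, uniformly over all $x,y\in\operatorname{int}K$ with $\|y\|^2\ge\|x\|^2+4\eta$.*

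*Proof.* Put $\Delta=b(x)-b(y)$ and $p=\langle\nabla b(x),x-y\rangle\ge\Delta$. The derivative of $\tau\mapsto b(y+\tau(x-y))$ on $[0,1)$ is at most $p$ by convexity, and at most $\nu/(1-\tau)$ by (B.2). If $\Delta>\nu$, integrating the smaller of these bounds gives $\Delta\le\nu+\nu\log(p/\nu)$. So for any two interior points,

$$\Delta>\nu\quad\Longrightarrow\quad\langle\nabla b(x),x-y\rangle\ge\nu e^{\Delta/\nu-1}. \tag{13}$$

Now let $s=s(x)>\nu/\eta$ and $u=u(x)$. If $\Delta\ge\eta s$, then (7), (8) and (13) yield
$$\frac{D_h(y,x)}{\omega(x)}\ge\frac{p-\Delta}s\ge\frac{\nu e^{\eta s/\nu-1}-\eta s}s\to\infty .$$

If $\Delta<\eta s$, we insert $\sigma=s$ in the definition of $u(y)$ and obtain
$$u(y)\ge u-s\Delta+2\eta s^2\ge u+2r,\qquad r:=\eta s^2/2.$$
Therefore $D_h(y,x)\ge D_\Phi(u(y),u)\ge r\big(\varphi(u+r)-\varphi(u)\big)$. Since $u\le s^3$,
$$\frac{D_h(y,x)}{\omega(x)}\ge\frac\eta2\Big(\exp\big(\sqrt{s^3+r}-\sqrt{s^3}\big)-1\Big)\to\infty .\qquad\square$$

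## 3 The EPAPP-method with a barrier kernel and its convergence

Let $h$ be a barrier kernel for $K$. Apart from this choice, and the omission of a stopping test, the method is that of [14, 15].

---

**Algorithm 1: EPAPP with a barrier kernel**

1. Take $x^1\in\operatorname{int}K$ and put $k=1$.
2. Select $\chi_k>0$, $\delta_k,\varepsilon_k\ge0$ and operators $\mathcal L_k,\mathcal Q^k$.
3. Find $x^{k+1}\in\operatorname{int}K$, $q^{k+1}\in\mathcal Q^k(x^{k+1})$ and $e^{k+1}$ with $\|e^{k+1}\|\le\delta_k$ such that
$$\mathcal F(x^k)+q^{k+1}+\mathcal L_k(x^{k+1})-\mathcal L_k(x^k)+\chi_k\big(\nabla h(x^{k+1})-\nabla h(x^k)\big)=e^{k+1}.$$
4. Increase $k$ by one and return to step 2.

---

**Assumption A (continuation)**

(A.4) $\mathcal Q\subset\mathcal Q^k\subset\mathcal Q_{\varepsilon_k}$, where
$$\mathcal Q_\varepsilon(x)=\{q:\langle q-q',x-x'\rangle\ge-\varepsilon\ \text{ for all }x'\text{ and }q'\in\mathcal Q(x')\}.$$

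(A.5) Each $\mathcal L_k:K\to\mathbb R^n$ is continuous and monotone. There is $\gamma\in(0,\infty]$ such that all $\mathcal G_k=\mathcal F-\mathcal L_k$ satisfy
$$\langle\mathcal G_k(x)-\mathcal G_k(z),x-z\rangle\ge\gamma\|\mathcal G_k(x)-\mathcal G_k(z)\|^2\qquad\forall x,z\in K.$$
Here $\gamma=\infty$ means that each $\mathcal G_k$ is constant.

(A.6) $1/\gamma\le\chi_k\le\bar\chi<\infty$ and $\sum_k(\delta_k+\varepsilon_k)/\chi_k<\infty$.

The choice $\mathcal L_k=\mathcal F$, $\gamma=\infty$ is always admissible and gives the Bregman proximal point algorithm. For co-coercive $\mathcal F$, the choice $\mathcal L_k=0$ gives a forward-backward method.

The method is well defined. Extended by $+\infty$, $h$ is a closed convex function whose subdifferential is $\nabla h$, with domain $\operatorname{int}K$. Hence $\mathcal Q+\mathcal L_k+\chi_k\nabla h$ is maximal monotone and strongly monotone, and step 3 is solvable even with $\mathcal Q^k=\mathcal Q$ and $e^{k+1}=0$.

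Assumption A is in force from now on. We abbreviate
$$\lambda_k=\frac1{\chi_k},\quad t_k=\sum_{j<k}\lambda_j,\quad c_k=u(x^k),\quad s_k=s(x^k),\quad\omega_k=\omega(x^k),\quad D_k=D_h(x^{k+1},x^k).$$
By (A.6), $t_k\to\infty$ and $\delta_k,\varepsilon_k\to0$. Step 3 can be written as

$$v^k:=\chi_k\big(\nabla h(x^k)-\nabla h(x^{k+1})\big)=\mathcal F(x^{k+1})+q^{k+1}+r^k, \tag{14}$$

where $r^k=\mathcal G_k(x^k)-\mathcal G_k(x^{k+1})-e^{k+1}$. The definition of $\Gamma$ gives, for every $z\in K$, the three-point identity

$$\Gamma(z,x^k)-\Gamma(z,x^{k+1})=\lambda_k\langle v^k,x^{k+1}-z\rangle+D_k. \tag{15}$$

Let $(z,v)\in\operatorname{gph}\mathcal T$. Co-coercivity and Young's inequality show
$$\langle\mathcal G_k(x^k)-\mathcal G_k(z),x^{k+1}-z\rangle\ge-\|x^{k+1}-x^k\|^2/(4\gamma).$$
With (A.4) and the monotonicity of $\mathcal L_k$ this yields

$$\langle v^k-v,x^{k+1}-z\rangle\ge-\frac{\|x^{k+1}-x^k\|^2}{4\gamma}-\varepsilon_k-\delta_k\|x^{k+1}-z\|. \tag{16}$$

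Since $\lambda_k\le\gamma$ and $D_k\ge\frac12\|x^{k+1}-x^k\|^2$, we arrive at

$$\Gamma(z,x^k)-\Gamma(z,x^{k+1})\ge\lambda_k\langle v,x^{k+1}-z\rangle+\tfrac12D_k-\lambda_k\big(\varepsilon_k+\delta_k\|x^{k+1}-z\|\big). \tag{17}$$

**Proposition 1.** *The sequence $\{x^k\}$ is bounded, and the following statements hold.*

(a) *For every bounded set $B$ there is $C$ such that, for all $k$ and all $(z,v)\in\operatorname{gph}\mathcal T$ with $z\in B$,*
$$\Gamma(z,x^k)+\sum_{j<k}\Big(\lambda_j\langle v,x^{j+1}-z\rangle+\tfrac12D_j\Big)\le C,\qquad\Gamma(z,x^k)\ge-C\omega_k. \tag{18}$$

(b) *$\varphi(c_k)c_k\le Ct_k$ for $k\ge2$.*

(c) *If $S\cap\operatorname{int}K\neq\emptyset$, then $\{x^k\}$ converges to a point of this set.*

(d) *If $S\cap\operatorname{int}K=\emptyset$, then $c_k\to\infty$, $\omega_k/t_k\to0$ and*
$$\limsup_{k\to\infty}\,\langle x^k,x^k-x^*\rangle\le0. \tag{19}$$
*In particular, $x^*$ is the only point of $S$ that can be a cluster point of $\{x^k\}$.*

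*Proof.* Summing (17) for $(x^*,v^*)$ gives $\Gamma(x^*,x^k)\le C(1+\max_{j\le k}\|x^j\|)$. By (10), $\Gamma(x^*,x)\ge\frac12\|x\|^2$ for large $\|x\|$. Applying both estimates at indices where $\|x^k\|=\max_{j\le k}\|x^j\|$ shows that $\{x^k\}$ is bounded.

(a) This follows by summing (17), and from (10).

(b) Taking $z=w$ in (18) gives $\Gamma(w,x^k)\le Ct_k$. By (11), $\Gamma(w,x^k)\ge\frac12\varphi(c_k)c_k$ whenever $c_k$ exceeds a fixed number. For the other indices the claim follows from $t_k\ge\lambda_1$.

(c) This is the classical argument (cf. [23]). Suppose first that $\{c_k\}$ has a bounded subsequence. Then (18) for $(x^*,v^*)$ gives $\sum_jD_j<\infty$, so $x^{k+1}-x^k\to0$. Moreover, some subsequence $x^{k_l}$ tends to a point $\bar x\in\operatorname{int}K$. Hence $v^{k_l}\to0$, and (16) and (2) show $\bar x\in S$.

By (17), the nonnegative sequence $D_h(\bar x,x^k)=h(\bar x)+\Gamma(\bar x,x^k)$ increases by at most summable amounts, so it converges. Its limit along $k_l$ is zero, and therefore $x^k\to\bar x$.

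If $z$ is an interior solution, then $(z,0)\in\operatorname{gph}\mathcal T$, and (18) and (11) show that $\{c_k\}$ is bounded. This proves (c).

(d) The argument just given shows $c_k\to\infty$. By (b) and (6), $\omega_k/t_k\le Cs_k^2/c_k\to0$. Since $\Gamma(x^*,x^k)\le C$, inequality (10) yields (19). Every cluster point $\bar x$ thus satisfies $\|\bar x\|\le\|x^*\|$, which gives the last assertion. $\square$

**Theorem 1.** *Let Assumption A hold and let $h$ be any barrier kernel. Then there is $\bar x\in S$ with*
$$\frac1{t_k}\sum_{j<k}\lambda_j\|x^{j+1}-\bar x\|^2\to0 .$$
*In particular, the means $\hat x^k=t_k^{-1}\sum_{j<k}\lambda_jx^{j+1}$ converge to $\bar x$. If no solution is interior, then $\bar x=x^*$.*

*Proof.* By Proposition 1(c) we may assume $S\cap\operatorname{int}K=\emptyset$. For $(z,v)\in\operatorname{gph}\mathcal T$, (18) gives

$$\langle v,\hat x^k-z\rangle\le C\omega_k/t_k\to0. \tag{20}$$

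By (2), all cluster points of $\{\hat x^k\}$ lie in $S$. Since $x^*$ is the projection of the origin onto $S$, it follows that $\liminf_k\langle x^*,\hat x^k-x^*\rangle\ge0$. Now average the identity
$$\|x^{j+1}-x^*\|^2=\langle x^{j+1},x^{j+1}-x^*\rangle-\langle x^*,x^{j+1}-x^*\rangle$$
and use (19). $\square$

It remains to exclude rare excursions away from $x^*$. We do so in four cases. Put $\bar c_k=\max_{j\le k}c_j$.

**Case 1:** $\mathcal Q=\partial f$ for a proper convex lsc function $f$, $\mathcal Q^k\subset\partial_{\varepsilon_k}f$, and $\mathcal F$ is paramonotone. The profile is arbitrary.

**Case 2:** $\mathcal T$ is paramonotone and $K\subset\operatorname{int}\operatorname{dom}\mathcal Q$. The profile is arbitrary.

**Case 3:** $h=\exp(u^2)$, and $\mathcal T$ has the following property.

(H) Either $S\cap\operatorname{int}K\ne\emptyset$, or for every bounded $B\subset\operatorname{int}K$ there are $\kappa,N>0$ with $\|v\|\ge\kappa\operatorname{dist}(x,\partial K)^N$ for all $x\in B$, $v\in\mathcal T(x)$.

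**Case 4:** $h=\exp(u^2)$, $\mathcal L_k=\mathcal F$, and the parameters obey the safeguard

$$\chi_k\le1\big/\max_{j\le k}h(x^j)\qquad\text{whenever}\quad c_k<\bar c_k-1. \tag{21}$$

Nothing beyond (A.1)–(A.3) is required of the operator in Case 4. The hypothesis of Case 3 is also mild, and the following criteria for it involve no regularity of $K$.

**Lemma 4.** *Property (H) holds if $\mathcal T$ agrees on $\operatorname{int}K$ with an operator on $\mathbb R^n$ whose graph is closed and semialgebraic, or with a real analytic map on an open set containing $K$.*

*Proof.* Assume $S\cap\operatorname{int}K=\emptyset$, and let $Z$ be the zero set of the extension. Then $Z$ misses $\operatorname{int}K$, so $\operatorname{dist}(x,Z)\ge\operatorname{dist}(x,\partial K)$ for $x\in\operatorname{int}K$. It therefore suffices to show
$$\min\{1,\operatorname{dist}(x,Z)\}^N\le C\|v\|\qquad(x\in B,\ v\in\mathcal T(x)).$$
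In the analytic case this is Łojasiewicz's inequality [17] on the compact set $\operatorname{cl}B$.

In the semialgebraic case we use [3, Corollary 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^N\le C|f_1|$ for some $N,C$. Apply this to $f_1=\|v\|$ and $f_2=\min\{1,\operatorname{dist}(x,Z)\}$ on the part of the graph where $\|v\|\le1$ and $x$ lies in a closed ball containing $B$. For $\|v\|>1$ the inequality is trivial. $\square$

In Lemmas 5–8 we assume $S\cap\operatorname{int}K=\emptyset$.

**Lemma 5.** *In Cases 1 and 2, $x^k\to x^*$.*

*Proof.* Define $\alpha_k$ by
$$\lambda_k\alpha_k=\Gamma(x^*,x^k)-\Gamma(x^*,x^{k+1})+\lambda_k\big(\varepsilon_k+\delta_k\|x^{k+1}-x^*\|\big).$$
From (17), (15) and (18) we get

$$\alpha_k\ge\tfrac12\chi_kD_k,\qquad\alpha_k\ge\langle v^k,x^{k+1}-x^*\rangle,\qquad\sum_{j<k}\lambda_j\alpha_j\le C\omega_k. \tag{22}$$

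Since $\omega_k/t_k\to0$, we have $\liminf_k\alpha_k=0$. Furthermore $\|r^k\|\le\|x^{k+1}-x^k\|/\gamma+\delta_k$. So $\{r^k\}$ is bounded, and $\|r^k\|\le2\sqrt{\bar\chi\alpha_k}+\delta_k$ by (22).

In Case 2 the sequence $\{q^k\}$ is bounded as well. Indeed, for some $\rho>0$, $\mathcal Q$ has nonempty values of norm at most $M_0$ at all points within distance $\rho$ of the iterates. Testing (A.4) at $x'=x^{k+1}+\rho q^{k+1}/\|q^{k+1}\|$ gives $\|q^{k+1}\|\le M_0+\varepsilon_k/\rho$.

*Step 1: if $\alpha_m\to0$ along a subsequence, then $x^{m+1}\to x^*$ along it.* We may assume $x^{m+1}\to\bar x$. By (14) and (22),
$$\limsup_m\,\langle\mathcal F(x^{m+1})+q^{m+1},x^{m+1}-x^*\rangle\le0 .$$

In Case 1, the $\varepsilon$-subgradient inequality and lower semicontinuity give
$$\langle\mathcal F(\bar x),\bar x-x^*\rangle+f(\bar x)-f(x^*)\le0.$$
The left side is the sum of the three nonnegative numbers
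$$\langle\mathcal F(\bar x)-\mathcal F(x^*),\bar x-x^*\rangle,\qquad\langle v^*,\bar x-x^*\rangle,\qquad f(\bar x)-f(x^*)-\langle q^*,\bar x-x^*\rangle .$$
All three vanish, so $\mathcal F(\bar x)=\mathcal F(x^*)$ and $q^*\in\partial f(\bar x)$.

In Case 2 we may also assume $q^{m+1}\to\bar q$, and then $\bar q\in\mathcal Q(\bar x)$ by maximality. For $\bar v=\mathcal F(\bar x)+\bar q$, the nonpositive number $\langle\bar v,\bar x-x^*\rangle$ is the sum of the nonnegative numbers $\langle\bar v-v^*,\bar x-x^*\rangle$ and $\langle v^*,\bar x-x^*\rangle$. Both vanish, and paramonotonicity applies.

In both cases $v^*\in\mathcal T(\bar x)$ and $\langle v^*,\bar x-x^*\rangle=0$. Hence $\bar x\in S$, and $\bar x=x^*$ by Proposition 1(d).

*Step 2: there is $M>0$ such that*

$$\langle v^j,x^{m+1}-x^{j+1}\rangle\le M\qquad\text{for all } j\text{ and all } m\text{ with }\alpha_m\le1. \tag{23}$$

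In (14) only $q^{j+1}$ can be unbounded, and only in Case 1. In that case
$$\langle q^{j+1},x^{m+1}-x^{j+1}\rangle\le f(x^{m+1})-f(x^{j+1})+\varepsilon_j .$$
The function $f$ is bounded below on bounded sets. If $\alpha_m\le1$, then (14) and (22) give
$$f(x^{m+1})\le f(x^*)+\langle q^{m+1},x^{m+1}-x^*\rangle+\varepsilon_m\le C .$$
This proves (23).

*Step 3.* Suppose that $\|x^k-x^*\|^2\ge6\eta>0$ for infinitely many $k$. For large such $k$, (19) gives
$$\|x^*\|^2-\|x^k\|^2=\|x^k-x^*\|^2-2\langle x^k,x^k-x^*\rangle\ge5\eta .$$
By Step 1 there are $\theta\in(0,1]$ and $m_0$ such that $m\ge m_0$ and $\alpha_m\le\theta$ imply $\|x^{m+1}\|^2\ge\|x^*\|^2-\eta$.

For large $k$ as above, let $m$ be the last index in $[m_0,k-1]$ with $\alpha_m\le\theta$, and put $y=x^{m+1}$. Then $\|y\|^2\ge\|x^k\|^2+4\eta$. On the other hand, (15), (23) and (22) give
$$D_h(y,x^k)=\Gamma(y,x^k)-\Gamma(y,x^{m+1})\le M\sum_{j=m+1}^{k-1}\lambda_j\le\frac M\theta\sum_{j<k}\lambda_j\alpha_j\le C\omega_k .$$
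Since $s_k\to\infty$, this contradicts Lemma 3. $\square$

Without paramonotonicity we compare the iterates with a central path. For $c>u(w)$, the variational inequality for $\mathcal T$ on the compact set $K_c$ has a solution $z_c$, with associated vector $v_c\in\mathcal T(z_c)$. Since $z_c\notin S$, we have $v_c\ne0$. As $w$ is a Slater point of $K_c$, it follows that

$$u(z_c)=c,\qquad v_c=-\mu_c\nabla u(z_c),\qquad\mu_c>0. \tag{24}$$

We fix one such solution for each $c$. These objects do not depend on the profile.

**Lemma 6.** *The points $z_c$ form a bounded set, and $z_c\to x^*$ as $c\to\infty$.*

*Proof.* Monotonicity gives $\langle v_c,z_c-x^*\rangle\ge0$. By (24) and (9), $\langle z_c,z_c-x^*\rangle\le\nu/s(z_c)$. So the $z_c$ are bounded, and their cluster points as $c\to\infty$ have norm at most $\|x^*\|$.

For a fixed $v_w\in\mathcal T(w)$, convexity and monotonicity yield
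$$\mu_c(c-u(w))\le\langle v_c,w-z_c\rangle\le\langle v_w,w-z_c\rangle\le C .$$
For fixed $(z,v)\in\operatorname{gph}\mathcal T$ we conclude from (9) and (6) that
$$\langle v,z_c-z\rangle\le\langle v_c,z_c-z\rangle\le C\mu_cs(z_c)^2\le\frac{Cc^{2/3}}{c-u(w)}\to0 .$$
By (2) the cluster points lie in $S$, so they equal $x^*$. $\square$

**Lemma 7.** (a) *$x^k\to x^*$ along the indices with $c_k\ge\bar c_k-2$.*

(b) *Suppose that*
$$\mu_c\ge\varphi(c-2)/\varphi(c-1)\qquad\text{for all large } c. \tag{25}$$
*Then $c_k>\bar c_k-1$ for all large $k$, and hence $x^k\to x^*$.*

*Proof.* Let $k$ be large and put $c=\bar c_k+1$. For $j<k$, convexity gives
$$\langle v_c,x^{j+1}-z_c\rangle=\mu_c\langle\nabla u(z_c),z_c-x^{j+1}\rangle\ge\mu_c(c-c_{j+1})\ge\mu_c .$$
By (18) and Lemma 6 we obtain, with $C$ independent of $k$,

$$-C\omega_k\le\Gamma(z_c,x^k)\le C-\mu_ct_k. \tag{26}$$

(a) From (7), (26) and (5),
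$$\tfrac12s_k^2\|x^k-z_c\|^2\le D_u(z_c,x^k)=c-c_k+\frac{\Gamma(z_c,x^k)+\Phi(c_k)}{\varphi(c_k)}\le\bar c_k-c_k+Cs_k^{3/2}.$$
Thus $x^k-z_c\to0$ along the indices in question, and Lemma 6 applies.

(b) Apply Proposition 1(b) at an index where $\bar c_k$ is attained. This gives $\varphi(\bar c_k)\bar c_k\le Ct_k$. With (25) and (26) we get, for large $k$,
$$\varphi(\bar c_k-1)\le\mu_c\varphi(\bar c_k)\le\frac{C\mu_ct_k}{\bar c_k}\le\frac{Cs_k^2}{\bar c_k}\,\varphi(c_k)<\varphi(c_k),$$
because $s_k^2\le(6\bar c_k)^{2/3}$. Since $\varphi$ is increasing, $c_k>\bar c_k-1$. $\square$

**Lemma 8.** *In Cases 3 and 4, $x^k\to x^*$.*

*Proof.* In both cases $\varphi(t)=2te^{t^2}$.

Consider Case 3. The $z_c$ are bounded, so (H) and (12) give
$$\mu_c=\frac{\|v_c\|}{\|\nabla u(z_c)\|}\ge\exp(-Cc^{2/3}).$$
Since $\varphi(c-2)/\varphi(c-1)\le e^{3-2c}$, condition (25) holds, and Lemma 7(b) applies.

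Now consider Case 4. By Lemma 7(a), it suffices to prove $x^{k+1}\to x^*$ along the indices with $c_{k+1}<\bar c_{k+1}-2$. For these indices $\bar c_{k+1}=\bar c_k$. We divide them into two classes.

In the first class $c_k\ge\bar c_k-1$. Then $x^k\to x^*$ along this class by Lemma 7(a), and $c_{k+1}<c_k-1$. Inequality (18) for $(x^*,v^*)$ gives $D_k\le C\omega_{k+1}$. By (8) and (6),
$$\|x^{k+1}-x^k\|^2\le\frac{C\omega_{k+1}}{\omega_k}\le C\,\frac{\varphi(c_k-1)}{\varphi(c_k)}\to0 .$$

In the second class $c_k<\bar c_k-1$, so $\lambda_k\ge\exp(\bar c_k^2)$ by (21). For fixed $(z,v)\in\operatorname{gph}\mathcal T$, the estimates (17), (18) and (12) give
$$\lambda_k\langle v,x^{k+1}-z\rangle\le C\|\nabla h(x^k)\|+C\omega_{k+1}\le\varphi(\bar c_k-1)\exp(C\bar c_k^{2/3})=o(\lambda_k).$$
By (2), every cluster point of $x^{k+1}$ along this class lies in $S$. By Proposition 1(d) it equals $x^*$. $\square$

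We can now state the main result.

**Theorem 2.** *Let $K\subset\mathbb R^n$ be any closed convex set with nonempty interior, let $h$ be a barrier kernel for $K$, and let Assumption A hold. In each of Cases 1–4, the sequence $\{x^k\}$ generated by Algorithm 1 converges to a solution of (1). The limit lies in $\operatorname{int}K$ if an interior solution exists. Otherwise it is the solution of least norm. The single kernel $h=\exp(u^2)$ is admissible in all four cases.*

*Proof.* Combine Proposition 1(c), Lemma 5 and Lemma 8. $\square$

If the profile may depend on the operator, no case distinction is needed.

**Corollary 1.** *Fix $K$ and a barrier $b$. For every countable family of problems on $K$ satisfying (A.1)–(A.3) there is one profile $\Phi$ with the following property. For each problem of the family, each starting point and all data satisfying (A.4)–(A.6), Algorithm 1 converges to a solution.*

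*Proof.* Only problems without interior solutions matter. For such a problem, $\mathcal T$ has a closed graph and no zero on the compact set $K_c$, and $\nabla u$ is bounded there. Hence
$$\underline\mu(c)=\inf\{\mu_{c'}:u(w)<c'\le c\}$$
is positive and nonincreasing.

Choose a continuous nondecreasing $\psi\ge1$ on $[1,\infty)$ that eventually dominates each of the countably many functions $-\log\underline\mu(t+2)$. Put $\varphi(t)=\exp\int_1^t\psi$ and $\Phi(t)=\int_1^t\varphi$. Then $\Phi$ is a profile, and
$$\varphi(c-1)/\varphi(c-2)\ge e^{\psi(c-2)}\ge1/\mu_c$$
for large $c$. Lemma 7(b) applies. $\square$

**Remark 1.** In Cases 1 and 2, convergence of the iterates costs little in terms of the usual $O(1/t_k)$ gap estimate. Take the profile $\Phi_1$ and suppose that no solution is interior.

The iterates are bounded, so $s_k\le\sqrt{b(x^k)}+C$. For large $k$, (18), (5) and (13) with $y=w$ give
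$$Ct_k\ge\Gamma(w,x^k)\ge\varphi(c_k)\big(s_ke^{b(x^k)/\nu}/C-Cs_k^2\big)\ge e^{b(x^k)/\nu}/C .$$
Hence $c_k\le C(\log t_k)^{3/2}$ and $\omega_k\le\exp(C(\log t_k)^{3/4})$. By (20), for every bounded set $B$,
$$\sup\{\langle v,\hat x^k-z\rangle:(z,v)\in\operatorname{gph}\mathcal T,\ z\in B\}\le t_k^{-1+o(1)}.\qquad\diamond$$

## 4 Concluding Remarks

The no-segment condition of [13, 14, 15] is not a limitation of interior proximal methods as such. It disappears once the kernel may be infinite on the boundary and contains a mechanism that selects a solution. Within the cases of Theorem 2, the method admits

- every closed convex feasible set with nonempty interior, bounded or not;
- unconstrained auxiliary problems built from one fixed explicit kernel;
- multi-valued operators, enlargements and inexact steps;
- non-paramonotone semialgebraic or analytic operators with a constant regularization parameter.

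For example, the Bregman proximal point algorithm with $h=\exp(u^2)$ and constant $\chi_k$ converges for every bilinear saddle point problem that has a solution on a product of closed convex sets with nonempty interiors. This includes semidefinite constraints, and neither uniqueness nor strict complementarity is required.

Three limitations remain. First, we assume that $\mathcal F$ is monotone, so the non-monotone operators allowed in [15] are not covered. Second, the kernel $\exp(u^2)$ is very steep, and we claim neither a polynomial rate nor numerical efficiency for it.

Third, outside Cases 1–3 we obtain convergence of the whole sequence only with the adapted profile of Corollary 1 or with the safeguard (21), which may drive $\chi_k$ to zero along a subsequence. We do not know whether every convex set carries a single kernel for which the whole sequence converges for all maximal monotone operators with constant $\chi_k$.
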